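\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\Nes}{\operatorname{Nes}}
\newcommand{\Dec}{\operatorname{Dec}}
\newcommand{\Track}{\operatorname{Track}}
\newcommand{\Refine}{\operatorname{Refine}}
\newcommand{\Signal}{\operatorname{Signal}}
\title{Nearly Message-Optimal Strongly Convex\\ Distributed Aggregative Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the total number of messages that $N$ agents need to solve a smooth distributed aggregative optimization problem in which only the global cost is assumed strongly convex. For every connected undirected graph we define an explicit quantity $\Gamma\in[N^{3/4},N]$. If the agents know the graph and the condition number $\kappa$ and share a random string, a new algorithm reaches relative accuracy $\varepsilon$ with $N^{o(1)}(N+\Gamma\sqrt\kappa)\log(1/\varepsilon)$ messages in expectation. Each message consists of two vectors of the dimension of the aggregate. In sufficiently high dimension, for $\kappa\ge8$ and small $\varepsilon$, we prove a lower bound that matches up to the factor $N^{o(1)}$ on every such graph. It holds for all randomized first-order algorithms whose running time is bounded independently of the dimension, even with messages of unlimited length. Complete graphs, stars and square grids have $\Gamma=\Theta(N^{3/4})$, and rings have $\Gamma=\Theta(N)$. On these four families the algorithm is also nearly optimal in rounds.
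\end{abstract}

\section{Introduction}

In distributed aggregative optimization, each agent controls a private decision, and its cost depends on that decision and on an average of contributions from all agents. Li, Xie and Hong \cite{li} introduced the problem and proved linear convergence of an aggregative gradient tracking method (DAGT). Liu, Chen, Cai, Xu and Chu \cite{liu} added heavy-ball and Nesterov momentum (DAGT-HB and DAGT-NES). They proved linear convergence in a range of parameters and studied the gain from momentum on a quadratic example. They also compared star, ring and complete networks numerically, and interpreted the outcome as a trade-off between speed and communication overhead. This raises two questions. How much communication does the problem require on a given network? Does a faster method have to communicate more?

Complexity results for decentralized optimization mostly count rounds, in each of which every edge may be used; see \cite{scaman} for consensus problems and \cite{yarmoshik} for coupled constraints. We count individual messages. The natural benchmark is Nesterov's method \cite{nesterov} with exact sums over a spanning tree, which sends $O(N\sqrt\kappa\log(1/\varepsilon))$ messages. To our knowledge, no better bound was known under the assumptions of \cite{li,liu} on any graph.

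When all agents share one decision variable, sampling is known to help. A strongly convex average of $N$ smooth nonconvex functions can be minimized with $\widetilde O(N+N^{3/4}\sqrt\kappa)$ component gradients \cite{katyusha}, and this is optimal for linear-span methods \cite{zhougu}. A bound of the same form counts server--client messages under second-order similarity \cite{khaled,lin}. Sampling has also been developed for compositions of averages \cite{zhangxiao} and for tokens moving on a graph \cite{hendrikx}. These are the closest earlier results, and the exponent $3/4$ already appears in \cite{katyusha,zhougu,khaled,lin}.

Aggregative problems have a further obstacle. There is no shared iterate to hand to a sampled agent, and a gradient step changes the private decision of every agent. An agent that misses $t$ steps seems to need $t$ messages to catch up, which would cancel the saving. We overcome this by replacing long stretches of the computation with a single pair of vectors, from which each agent reconstructs its own decision. The contributions are as follows.
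\begin{enumerate}
\item We propose distributed aggregative sampled tracking (DAST). Under the assumptions on the costs made in \cite{li,liu}, with a known graph and shared randomness, it sends $N^{o(1)}(N+\Gamma\sqrt\kappa)\log(1/\varepsilon)$ messages in expectation, each of the size used by DAGT. It takes $N^{o(1)}\Delta\sqrt\kappa\log(1/\varepsilon)$ rounds, where $\Delta$ is the diameter (Theorem \ref{thm:upper}). Local costs may be nonconvex and the aggregation maps may be nonlinear.
\item For every connected undirected graph, $\kappa\ge8$ and $\varepsilon\le1/36$, we prove that $(N+\Gamma\sqrt\kappa)\log(1/\varepsilon)$ messages are necessary, up to a factor $O(\log^2N)$ and an additive $O(N)$ (Theorem \ref{thm:lower}). The dimension must be large relative to the running time. No span condition is imposed, and event-triggered communication is allowed.
\item It follows that, in this high-dimensional worst case, there is no trade-off between rounds and messages on stars, rings, complete graphs and grids, beyond a factor $N^{o(1)}$.
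\end{enumerate}

Section 2 gives the setting. Section 3 presents and analyzes DAST, and Section 4 proves the lower bound. Section 5 compares topologies and Section 6 concludes. Three preliminary lemmas are proved in the Appendix.

\section{Preliminaries And Problem Setup}
\subsection{Basic Notations}
The Euclidean norm is $\|\cdot\|$. A \emph{profile} is a stacked vector $x=\operatorname{col}(x_1,\dots,x_N)$, and $(v,x_{-i})$ is $x$ with block $i$ replaced by $v$. For profiles we also use the norm $|x|=\|x\|/\sqrt N$. For a random quantity $Z$, we write $[Z]_2$ for its root mean square, measured by $|\cdot|$ for profiles and by $\|\cdot\|$ otherwise. The letters $c,C$ denote positive absolute constants. The symbol $\Xi$ denotes any factor bounded by
\[
\exp\big(C\sqrt{\ln N\,\ln\ln(3N)}\big)=N^{o(1)}.
\]
Their values may change from line to line.

\subsection{Graph Theory}
Let $\mathcal G$ be a connected undirected graph on $N\ge2$ agents, with diameter $\Delta$. Let $r_i(k)$ be the distance from agent $i$ to its $k$-th nearest other agent, and put $\bar r(k)=\frac1N\sum_ir_i(k)$. Define
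\begin{equation}\label{eq:gamma}
\Gamma=\max_{1\le k\le N/2}\,(N/k)^{3/4}\,\bar r(k).
\end{equation}
Since $1\le\bar r(k)\le\min\{k,\Delta\}$, we have $N^{3/4}\le\Gamma\le N^{3/4}\Delta^{1/4}\le N$.

The \emph{root} is a fixed agent with the least average distance to all agents. A \emph{$(K,k,\rho)$-packing} is a family of $K\ge2$ sets of $k$ agents each, at pairwise distance at least $\rho\ge1$. The next two lemmas explain the role of $\Gamma$.

\begin{lemma}\label{lem:tree}
Draw $m$ agents independently and uniformly. They can be joined to the root by a tree in $\mathcal G$ whose depth is at most $\Delta(2+\log_2m)$ and whose expected number of edges is at most $21\Gamma m^{1/4}$.
\end{lemma}

\begin{lemma}\label{lem:pack}
There is a $(K,k,\rho)$-packing with $K\rho(k/N)^{1/4}\ge c\Gamma/\ln^2N$.
\end{lemma}

\begin{proof}See Appendices \ref{app:tree} and \ref{app:pack}.\end{proof}

\subsection{Problem Formulations}
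The problem is
\begin{equation}\label{eq:problem}
\min_x F(x)=\sum_{i=1}^Nf_i(x_i,u(x)),\qquad u(x)=\frac1N\sum_{i=1}^N\phi_i(x_i),
\end{equation}
where $f_i:\R^{n_i}\times\R^d\to\R$ and $\phi_i:\R^{n_i}\to\R^d$ are continuously differentiable and private to agent $i$. We write $\nabla_1f_i,\nabla_2f_i$ for the partial gradients, $\nabla\phi_i$ for the transposed Jacobian, and $\nabla_iF$ for block $i$ of $\nabla F$.

\begin{assumption}\label{a1}
The graph $\mathcal G$ is undirected and connected.
\end{assumption}
\begin{assumption}\label{a2}
$F$ is $\mu$-strongly convex. The map $G$ with blocks
\[
G_i(x,y)=\nabla_1f_i(x_i,y_i)+\nabla\phi_i(x_i)\frac1N\sum_j\nabla_2f_j(x_j,y_j),\qquad y\in\R^{Nd},
\]
satisfies $\|G(x,y)-G(x',y')\|\le L_1(\|x-x'\|+\|y-y'\|)$.
\end{assumption}
\begin{assumption}\label{a3}
$\|\nabla_2f_i(v,u)-\nabla_2f_i(v',u')\|\le L_2(\|v-v'\|+\|u-u'\|)$ for all $i$.
\end{assumption}
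\begin{assumption}\label{a4}
$\|\nabla\phi_i\|\le L_3$ for all $i$.
\end{assumption}

Assumptions \ref{a2}--\ref{a4} are those of \cite{li,liu}. Let $L=\max\{L_1,L_2L_3\}\max\{1,L_3\}$ and $\kappa=L/\mu$. After dividing the aggregate by $L_3$ and the costs by $L$, we may assume, and do from now on, that
\[
L_1=L_2=L_3=1,\qquad \mu=1/\kappa .
\]
Then $\nabla F(x)=G(x,\mathbf 1_N\otimes u(x))$ is $2$-Lipschitz. The minimizer of $F$ is $x^*$.

\begin{definition}
A \emph{first-order algorithm} runs in synchronous steps. The agents know $\mathcal G$, $\kappa$ and $\varepsilon$ and share a random string. In each step, agent $i$ may call an oracle that returns $f_i,\nabla f_i,\phi_i,\nabla\phi_i$ at one point, and may then send one message to each neighbor. Its queries, its messages, its decisions whether to send, and its output $\hat x_i$ are arbitrary measurable functions of what it has seen. Each transmission over an edge counts as one message. A \emph{round} is a step in which some message is sent. The algorithm is \emph{$\varepsilon$-accurate} if $\E\|\hat x-x^*\|^2\le\varepsilon^2\|x^0-x^*\|^2$ for every instance and initial profile $x^0$.
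\end{definition}

A \emph{signal} is a pair $z=(\hat u,\hat s)\in\R^{2d}$. Put $\bar s(x,u)=\frac1N\sum_i\nabla_2f_i(x_i,u)$. The exact signal of $x$ is $z(x)=(u(x),\bar s(x,u(x)))$, which is the pair tracked by DAGT. Define
\[
g_i(v;z)=\nabla_1f_i(v,\hat u)+\nabla\phi_i(v)\hat s,\qquad
e(x,z)=\|\hat u-u(x)\|+\|\hat s-\bar s(x,\hat u)\| .
\]

\begin{lemma}\label{lem:signal}
Under Assumptions \ref{a2}--\ref{a4}, $e(x',z)\le e(x,z)+2|x'-x|$ and
\[
\|g_i(v;z)-\nabla_iF(v,x_{-i})\|\le3e(x,z)+6\|v-x_i\|/N .
\]
\end{lemma}
\begin{proof}
Assumptions \ref{a3} and \ref{a4} give $e(x',z)\le e(x,z)+\frac2N\sum_j\|x_j'-x_j\|$, which implies the first claim. Apply Assumption \ref{a2} to $y,y'$ that differ only in block $i$. The second term of $G_i$ changes by at most $\|y_i-y_i'\|/N$, so $\nabla_1f_i$ is $2$-Lipschitz in its second argument. Hence $\|g_i(x_i';z)-\nabla_iF(x')\|\le3e(x',z)$ for every $x'$. Take $x'=(v,x_{-i})$.
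\end{proof}

We use Nesterov's method in the following form. Given $\beta>0$, start from $x_0=w_0$ and $S_0=0$, and iterate
\begin{equation}\label{eq:nes}
\begin{aligned}
&S_{t+1}=S_t+\gamma_t=\beta\gamma_t^2,\quad \gamma_t>0,&&v_t=(S_tx_t+\gamma_tw_t)/S_{t+1},\\
&w_{t+1}=w_t-\gamma_tg_t,&&x_{t+1}=(S_tx_t+\gamma_tw_{t+1})/S_{t+1},
\end{aligned}
\end{equation}
where $g_t$ is an approximate gradient at $v_t$. The weights satisfy $S_1=1/\beta$, $S_t\ge t^2/(4\beta)$, and $S_{t+1}\le3S_t$ for $t\ge1$. For $0<\alpha\le\beta$, a \emph{pass} returns $x_t$ at the first $t$ with $\alpha S_t\ge16$. It takes at most $9\sqrt{\beta/\alpha}$ iterations. Let $\Nes(\alpha,\beta,h)$ denote $h$ successive passes. The next lemma is a variant of standard error bounds \cite{schmidt}.

\begin{lemma}\label{lem:nes}
Let $M$ be an $\alpha$-strongly convex and $\beta$-smooth function on a Euclidean space, with minimizer $p$. Suppose that every query satisfies $[g_t-\nabla M(v_t)]_2\le\frac\alpha{200}[v_t-p]_2+\eta$. Then $\Nes(\alpha,\beta,h)$, started from $y$, returns $y'$ with
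\[
[y'-p]_2\le2^{-h}[y-p]_2+96\eta/\alpha .
\]
\end{lemma}
\begin{proof}See Appendix \ref{app:nes}.\end{proof}

\section{DAST}
For a profile $a$ and $\lambda>0$, let $p_\lambda(a)$ minimize $\Phi_{\lambda,a}(x)=F(x)/N+\frac\lambda2|x-a|^2$. In the norm $|\cdot|$, the gradient of this function is $\nabla F(x)+\lambda(x-a)$, and $p_\lambda$ is nonexpansive. When $\lambda$ is large compared with $1/N$, all blocks of $p_\lambda(a)$ can be recovered from one signal. We measure how well $z$ serves this purpose by
\begin{equation}\label{eq:res}
\res_{\lambda,a}(z)=\inf_x\big\{|\nabla F(x)+\lambda(x-a)|+3e(x,z)\big\}.
\end{equation}

DAST finds such signals by a recursion over $\lambda$. Set
\[
\ell=30+\big\lceil\sqrt{\ln N\ln\ln(3N)}\big\rceil,\qquad B=2^\ell,\qquad\lambda_j=B^j\max\{\mu,1200/N\}.
\]
Let $J$ be the least index with $\lambda_J\ge4800$, and put
\[
A_j=3(2^{18}\ell)^{J-j},\qquad m_j=\big\lceil(2400B^2A_j/\lambda_j)^2\big\rceil .
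\]
Then $1\le J\le1+\log_2(4N)/\ell$ and $\lambda_J<4800B$. In particular $B$, $A_0$ and $(C\ell)^{CJ}$ are all at most $\Xi$. The algorithm uses four procedures.

\medskip\noindent
$\Track_m(y';y,z)$ moves a signal $z=(\hat u,\hat s)$ from $y$ to $y'$. Draw two fresh independent lists $I,I'$ of $m$ independent uniform agents, and return
\begin{align*}
\hat u'&=\hat u+\frac1m\sum_{i\in I}\big(\phi_i(y_i')-\phi_i(y_i)\big),\\
\hat s'&=\hat s+\frac1m\sum_{i\in I'}\big(\nabla_2f_i(y_i',\hat u')-\nabla_2f_i(y_i,\hat u)\big).
\end{align*}

\noindent
$\Dec_\lambda(a,y,z)$ decodes a signal into a profile. Block $i$ of the result is the output of $\Nes(\lambda,\lambda+2,2)$, started from $y_i$, with approximate gradient $v\mapsto g_i(v;z)+\lambda(v-a_i)$.

\medskip\noindent
$\Refine_j(a,y,z)$ starts from $y^0=y$ and, for $t=0,\dots,2\ell-1$, sets
\begin{equation}\label{eq:refine}
z^t=\Signal_j\big(a,y^t,\Track_{m_j}(y^t;y,z)\big),\qquad y^{t+1}=\Dec_{\lambda_j}(a,y^t,z^t).
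\end{equation}
It returns the last profile and the last signal.

\medskip\noindent
$\Signal_j(a,y,z)$ returns $z$ if $j=J$. Otherwise let $\Lambda=\lambda_{j+1}$ and $a^0=a$. For $k=0,\dots,\ell-1$, put $\nu=2^k\lambda_j$ and do the following.
\begin{enumerate}
\item Run $\Nes(\nu/2,\Lambda,2\ell)$ from $y$, and call its output $q^k$. The approximate gradient at $v$ is $(\Lambda-\nu)(v-v')$, where $v'$ is the profile returned by $\Refine_{j+1}\big((\nu a^k+(\Lambda-\nu)v)/\Lambda,\,y,\,z\big)$.
\item Set $a^{k+1}=(a^k+q^k)/2$.
\end{enumerate}
Finally, return only the signal of $\Refine_{j+1}(a^\ell,y,z)$.

\medskip
The outer loop of DAST starts from $x^0$ and has $\lceil\log_2(1/\varepsilon)\rceil$ epochs. An epoch starts with $x_0=w_0$ equal to the current profile. It uses the weights and the formula for $v_t$ in \eqref{eq:nes} with $\beta=\lambda_0$, and returns $x_T$ for $T=\lceil4\sqrt{\lambda_0/\mu}\rceil$. In iteration $t$, start from $y=v_t$ and repeat
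\begin{equation}\label{eq:outer}
y\leftarrow\Dec_{\lambda_0}\big(v_t,\,y,\,\Signal_0(v_t,y,z(y))\big)
\end{equation}
$\lceil\log_2(2+2/\lambda_0)\rceil$ times. Then set $x_{t+1}=y$ and $w_{t+1}=w_t-\gamma_t\nabla F(x_{t+1})$.

\medskip\noindent\textbf{Distributed execution.}
Every agent stores its blocks of the outer-loop profiles. Exact signals are computed, and the results of $\Signal_0$ are broadcast, over a breadth-first spanning tree.

The profiles inside $\Signal_0$ are defined for all agents, but an agent evaluates its blocks only when it is sampled. Each such profile arises from earlier ones by a linear combination with fixed coefficients or by $\Dec$, and both operations act block by block. Call a $\Dec$ instruction \emph{live} until the call of $\Signal$ that issued it, through $\Refine$, returns. Since $\Signal$ returns no profile, every profile in use is determined by the stored profiles and the signals of the live instructions.

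The root keeps these signals, and inside $\Signal_0$ only $\Track$ communicates. For each of $I$ and $I'$, the root sends the live signals down the tree of Lemma \ref{lem:tree}. For $I'$ it also sends $(\hat u,\hat u')$. The sampled agents execute the live instructions that they have not yet executed, and their terms are summed on the way back up. The samples and the order of instructions do not depend on the costs. The agents therefore know them from the shared random string, and no addresses are sent.

\begin{remark}
The estimator $\Track$ follows nested and compositional variance reduction \cite{snvrg,zhangxiao}. The doubling of $\nu$ is recursive regularization \cite{allenzhu,foster}, and the outer loop is the method of Monteiro and Svaiter \cite{ms}. The new ingredient is the compression of each inner solve into one signal, with error controlled by \eqref{eq:res}.
\end{remark}

\subsection{Auxiliary Results}
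Assumptions \ref{a2}--\ref{a4} hold throughout. The lemmas are stated for fixed inputs. For random inputs we apply them conditionally on the past and then use Minkowski's inequality.

\begin{lemma}\label{lem:track}
If $z'=\Track_m(y';y,z)$, then $[e(y',z')]_2\le e(y,z)+3|y'-y|/\sqrt m$.
\end{lemma}
\begin{proof}
Let $r=|y'-y|$. The vector $\hat u'-u(y')$ equals $\hat u-u(y)$ plus a centered sample mean, whose root mean square is at most $r/\sqrt m$. Also $[\hat u'-\hat u]_2\le r$. Given $\hat u'$, the vector $\hat s'-\bar s(y',\hat u')$ equals $\hat s-\bar s(y,\hat u)$ plus a centered sample mean. Before centering, its terms have norm at most $\|y_i'-y_i\|+\|\hat u'-\hat u\|$. Its root mean square is therefore at most $2r/\sqrt m$.
\end{proof}

The next lemma justifies the compression. It does not require $g_i(\cdot\,;z)$ to be the gradient of a convex function.

\begin{lemma}\label{lem:dec}
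Let $\lambda\ge1200/N$ and $p=p_\lambda(a)$. Then
\[
|\Dec_\lambda(a,y,z)-p|\le\tfrac14|y-p|+100\res_{\lambda,a}(z)/\lambda .
\]
\end{lemma}
\begin{proof}
Fix any profile $x$ and put $h=\nabla F(x)+\lambda(x-a)$. The function $M_i(v)=F(v,x_{-i})+\frac\lambda2\|v-a_i\|^2$ is $\lambda$-strongly convex and $(\lambda+2)$-smooth. Its minimizer $\tilde x_i$ satisfies $\|\tilde x_i-x_i\|\le\|h_i\|/\lambda$. Since also $|x-p|\le|h|/\lambda$, we have $|\tilde x-p|\le2|h|/\lambda$.

By Lemma \ref{lem:signal} and $6/N\le\lambda/200$, the gradient used by agent $i$ differs from $\nabla M_i(v)$ by at most
\[
\tfrac\lambda{200}\|v-\tilde x_i\|+\tfrac1{200}\|h_i\|+3e(x,z).
\]
Apply Lemma \ref{lem:nes} to each block. The output $y'$ satisfies
\[
|y'-\tilde x|\le\tfrac14|y-\tilde x|+\tfrac{96}\lambda\big(\tfrac1{200}|h|+3e(x,z)\big).
\]
Thus $|y'-p|\le\frac14|y-p|+(3|h|+288e(x,z))/\lambda$. Take the infimum over $x$.
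\end{proof}

We will show that, for all inputs, $z'=\Signal_j(a,y,z)$ satisfies
\begin{equation}\label{eq:H}
[\res_{\lambda_j,a}(z')]_2\le\frac{\lambda_j}{800}|y-p_{\lambda_j}(a)|+A_je(y,z).
\end{equation}

\begin{lemma}\label{lem:refine}
Suppose that \eqref{eq:H} holds at level $j$. Let $p=p_{\lambda_j}(a)$ and $(y',z')=\Refine_j(a,y,z)$. Then both $\lambda_j[y'-p]_2$ and $[\res_{\lambda_j,a}(z')]_2$ are at most
\[
2B^{-2}\lambda_j|y-p|+200A_je(y,z).
\]
\end{lemma}
\begin{proof}
Put $R_t=[y^t-p]_2$ and $\delta=e(y,z)$. We have $[y^t-y]_2\le R_t+R_0$ and $3A_j/\sqrt{m_j}\le\lambda_j/(800B^2)$. Lemma \ref{lem:track} and \eqref{eq:H} give
\begin{equation}\label{eq:rest}
[\res_{\lambda_j,a}(z^t)]_2\le\frac{\lambda_jR_t}{400}+\frac{\lambda_jR_0}{800B^2}+A_j\delta .
\end{equation}
By Lemma \ref{lem:dec}, $R_{t+1}\le R_t/2+R_0/(8B^2)+100A_j\delta/\lambda_j$. Hence
\[
R_t\le2^{-t}R_0+R_0/(4B^2)+200A_j\delta/\lambda_j .
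\]
Taking $t=2\ell$ gives the first bound. Inserting $t=2\ell-1$ in \eqref{eq:rest} gives the second.
\end{proof}

\begin{lemma}\label{lem:H}
Inequality \eqref{eq:H} holds for $j=0,\dots,J$.
\end{lemma}
\begin{proof}
Put $R=|y-p_{\lambda_j}(a)|$ and $\delta=e(y,z)$. For $j=J$, take $x=p_{\lambda_J}(a)$ in \eqref{eq:res}. Lemma \ref{lem:signal} bounds the residual by $6R+3\delta$, which suffices.

Let $j<J$ and assume the claim at level $j+1$. Write
\[
\lambda=\lambda_j,\quad\eta=200A_{j+1}\delta,\quad p^k=p_{2^k\lambda}(a^k),\quad d_k=|q^k-p^k|,\quad R_k=[y-p^k]_2 .
\]
Condition on the history before stage $k$ and consider the Moreau envelope
\[
M(v)=\min_x\Big\{\Phi_{\nu,a^k}(x)+\frac{\Lambda-\nu}2|x-v|^2\Big\}.
\]
It is $\Lambda$-smooth, its minimizer is $p^k$, and it is strongly convex with modulus $\nu(\Lambda-\nu)/\Lambda\ge\nu/2$. Its gradient is $(\Lambda-\nu)(v-P(v))$, where $P(v)=p_\Lambda((\nu a^k+(\Lambda-\nu)v)/\Lambda)$. The map $P$ is nonexpansive and fixes $p^k$. By Lemma \ref{lem:refine}, the gradient error at $v$ has root mean square at most
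\[
\frac{2\lambda}B|y-P(v)|+\eta\le\frac{2\lambda}B\big(|v-p^k|+|y-p^k|\big)+\eta .
\]
Since $2\lambda/B\le\nu/400$, Lemma \ref{lem:nes} applies. After removing the conditioning it gives
\begin{equation}\label{eq:stage}
2^k\lambda[d_k]_2\le385\lambda R_k/B+192\eta .
\end{equation}

The optimality condition shows that $p^k=p_{2\nu}((a^k+p^k)/2)$. Hence $|p^{k+1}-p^k|\le d_k/2$. With $D=\sum_{k<\ell}2^k\lambda[d_k]_2$, it follows that $\lambda R_k\le\lambda R+D/2$ for $k\le\ell$. Sum \eqref{eq:stage} and use $385\ell/B\le10^{-4}$ to obtain
\begin{equation}\label{eq:D}
D\le2\cdot10^{-4}\lambda R+384\ell\eta .
\end{equation}

It remains to compare the residuals at the two levels. For every $x$,
\[
\Lambda(x-a^\ell)=\lambda(x-a)+\sum_{k<\ell}2^k\lambda(x-q^k).
\]
Moreover $|x-q^k|\le|x-p^\ell|+d_k+\frac12\sum_{k\le l<\ell}d_l$ and $\Lambda|x-p^\ell|\le|\nabla F(x)+\Lambda(x-a^\ell)|$. Therefore every signal $z'$ satisfies
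\[
\res_{\lambda,a}(z')\le2\res_{\Lambda,a^\ell}(z')+2\sum_{k<\ell}2^k\lambda d_k .
\]
For the returned signal, Lemma \ref{lem:refine} and \eqref{eq:D} now give
\[
[\res_{\lambda,a}(z')]_2\le\frac{4\lambda R_\ell}B+2\eta+2D\le\frac{4\lambda R}B+2\eta+3D\le\frac{\lambda R}{800}+1154\ell\eta .
\]
Since $1154\cdot200\le2^{18}$, this proves \eqref{eq:H}.
\end{proof}

\subsection{Main Result}
\begin{theorem}\label{thm:upper}
Under Assumptions \ref{a1}--\ref{a4}, for $0<\varepsilon\le1/2$, DAST is an $\varepsilon$-accurate first-order algorithm whose messages are vectors in $\R^{2d}$. Its expected number of messages is at most
\[
\Xi\,(N+\Gamma\sqrt\kappa)\ln(1/\varepsilon).
\]
It uses at most $\Xi\Delta\sqrt\kappa\ln(1/\varepsilon)$ rounds and at most $\Xi\sqrt\kappa\ln(1/\varepsilon)$ oracle calls per agent.
\end{theorem}
\begin{proof}
\emph{Convergence.} Write $\lambda=\lambda_0$. Condition on the history before outer iteration $t$, and let $p=p_\lambda(v_t)$. Since $e(y,z(y))=0$, Lemmas \ref{lem:dec} and \ref{lem:H} show that each application of \eqref{eq:outer} at least halves $[y-p]_2$. Thus $[x_{t+1}-p]_2\le\tau|v_t-p|$ with $\tau=\lambda/(2+2\lambda)$. With $g=\nabla F(x_{t+1})$,
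\begin{equation}\label{eq:ms}
\begin{aligned}
[g+\lambda(x_{t+1}-v_t)]_2&\le(2+\lambda)\tau|v_t-p|\\
&=\lambda(1-\tau)|v_t-p|\le\lambda[x_{t+1}-v_t]_2 .
\end{aligned}
\end{equation}
Let $V_t=2S_t(F(x_t)-F(x^*))/N+|w_t-x^*|^2$. In the inner product of $|\cdot|$, convexity of $F$ gives
\begin{align*}
V_{t+1}-V_t&\le2\langle g,S_{t+1}x_{t+1}-S_tx_t-\gamma_tx^*\rangle-2\gamma_t\langle g,w_t-x^*\rangle+\gamma_t^2|g|^2\\
&=\frac{S_{t+1}}\lambda\big(|g+\lambda(x_{t+1}-v_t)|^2-\lambda^2|x_{t+1}-v_t|^2\big).
\end{align*}
By \eqref{eq:ms}, $\E V_t$ is nonincreasing. As $\mu S_T\ge4$, each epoch divides the mean square distance to $x^*$ by at least $4$. This proves accuracy.

\emph{Cost of one call of $\Signal_0$.} For $j<J$, a call of $\Signal_j$ makes at most $1+\sum_{k<\ell}18\ell\sqrt{2B/2^k}$ calls of $\Refine_{j+1}$. Together they have at most $Q=200\ell^2\sqrt B$ iterations \eqref{eq:refine}. Consequently at most $JQ\le\Xi$ instructions are live at any time, and the number of iterations at level $j\in\{1,\dots,J\}$ is at most
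\begin{equation}\label{eq:count}
Q^j=(200\ell^2)^j\sqrt{\lambda_j/\lambda_0}\le\Xi\sqrt{\lambda_j/\lambda_0}.
\end{equation}
By Lemma \ref{lem:tree}, the call of $\Track$ in such an iteration takes at most $\Xi\Delta$ rounds and sends at most $\Xi\Gamma m_j^{1/4}\le\Xi\Gamma/\sqrt{\lambda_j}$ messages in expectation. Each agent executes each instruction at most once. So the iteration, excluding its recursive call, costs an agent at most $C\sqrt{1+2/\lambda_j}\le\Xi/\sqrt{\lambda_j}$ oracle calls.

Multiply by \eqref{eq:count} and sum over $j$, using $\lambda_J\le\Xi$. One call of $\Signal_0$ costs at most $\Xi\Gamma/\sqrt{\lambda_0}$ expected messages, $\Xi\Delta/\sqrt{\lambda_0}$ rounds, and $\Xi/\sqrt{\lambda_0}$ oracle calls per agent.

\emph{Total cost.} The outer loop adds $CN$ messages, $C\Delta$ rounds and $C/\sqrt{\lambda_0}$ oracle calls per agent for each call of $\Signal_0$. There are at most $\Xi\sqrt{\lambda_0/\mu}\ln(1/\varepsilon)$ such calls. The three bounds follow from $\lambda_0\le600$ and
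\[
N\sqrt{\lambda_0/\mu}\le N+\sqrt{1200N\kappa}\le N+35\Gamma\sqrt\kappa .\qedhere
\]
\end{proof}

\section{Lower Bound}
The notation introduced in this section is local to it. Fix a $(K,k,\rho)$-packing $H_1,\dots,H_K$ and let $\mu\le1/8$. We spread Nesterov's chain function \cite{nesterov} over a $K$-ary tree, so that only agents in $H_j$ can discover the $j$-th child of a vertex. As in \cite{woodworth}, the directions are hidden by a random rotation and by making terms vanish near the origin. A slowly varying cutoff will preserve convexity and allow queries of any norm.

Consider the words $w$ of length $|w|\le n$ over $\{1,\dots,K\}$, where $n$ is chosen later. Take a uniformly random orthonormal family in $\R^d$, with a vector $b_w$ for each word and a vector $a_w$ for each nonempty word. Put
\[
\omega=\tfrac18\sqrt{k/N},\qquad\nu=2\omega+2\mu,\qquad\cosh\theta=1+\mu/\omega,\quad\theta>0 .
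\]
For small $\eta>0$, choose a smooth $\psi:[0,\infty)\to[0,1]$ that equals $1$ on $[\eta^2,\infty)$, vanishes on $[0,5\tau^2]$ for some $\tau\in(0,\eta)$, and satisfies $|t\psi'(t)|+|t^2\psi''(t)|\le\eta$. A sufficiently slowly varying function of $\ln t$ has these properties. For $|w|<n$ and $(v,u)\in\R^{2d}$, let
\[
\xi_{wj}=\langle a_{wj},v\rangle,\quad\zeta_{wj}=\langle K^{-1/2}b_w+b_{wj},u\rangle,\quad
\chi_{wj}=\psi\Big(\frac{\xi_{wj}^2+\zeta_{wj}^2}{1+\|v\|^2+\|u\|^2}\Big).
\]
The instance has $x^0=0$, $\phi_i(v)=v$, and
\begin{equation}\label{eq:hard}
f_i(v,u)=\frac\nu2\|v\|^2-\langle b_\emptyset,v\rangle-\frac18\sum_{|w|<n}\chi_{wj}\xi_{wj}\zeta_{wj}\qquad(i\in H_j).
\end{equation}
For agents outside the packing the sum is omitted. Let $\bar F$ be the quadratic obtained from $F$ by replacing every $\chi_{wj}$ with $1$, and let $\bar x$ be its minimizer. Constants in $O(\eta)$ may depend on $N,K,n,\mu$, but not on $d$ or on the orthonormal family.

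\subsection{Auxiliary Results}
\begin{lemma}\label{lem:valid}
For small $\eta$, the instance satisfies Assumptions \ref{a2}--\ref{a4} with $L_1=L_2=L_3=1$, and $\|x^*-\bar x\|=O(\eta)$.
\end{lemma}
\begin{proof}
Consider one term, and put $r^2=\xi^2+\zeta^2$ and $S^2=1+\|v\|^2+\|u\|^2$, so that $r\le\sqrt2S$. The function $\chi$ depends on $\ln r-\ln S$ through a function whose first two derivatives are at most $C\eta$. Hence $\|\nabla\chi\|\le C\eta/r$ and $\|\nabla^2\chi\|\le C\eta/r^2$. Also $\chi=1$ unless $r<\eta S$. It follows that
\begin{equation}\label{eq:cut}
\|\nabla^2(\chi\xi\zeta)-\chi\nabla^2(\xi\zeta)\|\le C\eta,\qquad\|\nabla(\chi\xi\zeta)-\nabla(\xi\zeta)\|\le C\eta S .
\end{equation}
Let superscripts $a$ and $b$ denote projections onto the spans of the $a_w$ and of the $b_w$. Then $\sum_{w,j}\xi_{wj}^2\le\|v^a\|^2$ and $\sum_{w,j}\zeta_{wj}^2\le4\|u^b\|^2$. Up to $O(\eta)$, the $vv$, $vu$ and $uu$ blocks of $\nabla^2f_i$ therefore have norms at most $\nu\le1/2$, $1/4$ and $0$. This gives the Lipschitz conditions.

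Let $h$ be a profile with block average $\bar h$. As $0\le\chi\le1$, the Cauchy--Schwarz inequality bounds the contribution of the bilinear terms to $h^\top\nabla^2F\,h$ in absolute value by
\[
\tfrac14\|h^a\|\cdot2\sqrt k\|\bar h^b\|\le4\omega\|h^a\|\|h^b\|\le2\omega\|h\|^2 .
\]
Thus $\nabla^2\bar F\succeq2\mu I$ and $\nabla^2F\succeq(2\mu-O(\eta))I$. Finally $\|\bar x\|\le\sqrt N/\mu$, so \eqref{eq:cut} gives $\|\nabla F(\bar x)\|=O(\eta)$, which proves the last claim.
\end{proof}

Write $\mathbf b_w=N^{-1/2}\mathbf 1_N\otimes b_w$.

\begin{lemma}\label{lem:tail}
The number $\langle\mathbf b_w,\bar x\rangle$ depends only on $|w|$, and $\|\bar x\|>0$ does not depend on $\eta$, $d$ or the orthonormal family. For each $T$ and all sufficiently large $n$,
\[
\sum_{|w|\ge T}\langle\mathbf b_w,\bar x\rangle^2\ge\tfrac12e^{-4T\theta}\|\bar x\|^2 .
\]
\end{lemma}
\begin{proof}
Let $\mathbf a_{wj}=k^{-1/2}\mathbf 1_{H_j}\otimes a_{wj}$. The vectors $\mathbf a_w,\mathbf b_w$ are orthonormal, and
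\[
\bar F(x)=\frac\nu2\|x\|^2-\sqrt N\langle\mathbf b_\emptyset,x\rangle-\omega\sum_{w,j}\langle\mathbf a_{wj},x\rangle\langle K^{-1/2}\mathbf b_w+\mathbf b_{wj},x\rangle .
\]
Put $\mathbf e_{2t}=K^{-t/2}\sum_{|w|=t}\mathbf b_w$ and $\mathbf e_{2t-1}=K^{-t/2}\sum_{|w|=t}\mathbf a_w$, with $\mathbf e_{-1}=\mathbf e_{2n+1}=0$. Then $\nabla^2\bar F\,\mathbf e_s=\nu\mathbf e_s-\omega(\mathbf e_{s-1}+\mathbf e_{s+1})$ for $0\le s\le2n$. Solving this recurrence gives
\[
\bar x=\frac{\sqrt N}\omega\sum_{s=0}^{2n}\frac{\sinh((2n+1-s)\theta)}{\sinh((2n+2)\theta)}\,\mathbf e_s .
\]
As $n\to\infty$, the share of $\|\bar x\|^2$ on even indices $s\ge2T$ tends to $e^{-4T\theta}/(1+e^{-2\theta})>\frac12e^{-4T\theta}$.
\end{proof}

The \emph{pattern} of a run records who sends to whom in each step. A pattern determines which words each agent \emph{knows}, by three rules. Every agent knows the empty word. An agent in $H_j$ that knows $w$, with $|w|<n$, also knows $wj$. The receiver of a message learns all words known to its sender. These sets of words are closed under taking prefixes.

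\begin{lemma}\label{lem:info}
Fix $R$. If $d$ is large enough, then for every algorithm with at most $R$ steps the following holds with probability at least $3/4$. Whenever an agent queries $(v,u)$ without knowing $w$, the inner products of $v$ and $u$ with $a_w$ and $b_w$ are at most $\tau(1+\|v\|^2+\|u\|^2)^{1/2}$ in absolute value. The same holds for its output, regarded as a final query $(\hat x_i,0)$.
\end{lemma}
\begin{proof}
Fix the random string and a pattern. Define an ideal run in which exactly the messages of this pattern are sent, with a default content where the algorithm supplies none. In this run the oracle of an agent omits the terms of \eqref{eq:hard} whose word $w$ it does not yet know. By induction, everything that an agent has seen is a function of the vectors indexed by the words it knows.

Given those vectors, any other member of the family is uniform on the unit sphere of their orthogonal complement. By Chebyshev's inequality, each asserted bound fails with probability tending to $0$ as $d\to\infty$, uniformly over algorithms. The numbers of patterns, queries and words do not depend on $d$. So for large $d$, with probability at least $3/4$, the bounds hold in all ideal runs simultaneously.

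On this event, consider an omitted term. Neither $w$ nor $wj$ is known, so the argument of $\psi$ at the query is at most $4\tau^2$. The term therefore vanishes near the query point. By induction on the steps, the true run coincides with the ideal run of its own pattern.
\end{proof}

\begin{lemma}\label{lem:words}
Let $2\le T\le n$. If a pattern has at most $K\rho(T-1)/64$ messages, or at most $\rho(T-1)/8$ rounds, then at least $1/7$ of the words of length $T$ are known to no agent.
\end{lemma}
\begin{proof}
Deliver the messages one at a time in chronological order. This can only increase knowledge. Let $M(w)$ be the number delivered when $w$ is first known to some agent, or $\infty$ if this never happens.

Let $w$ end in $j'$, and let $j\ne j'$. Before $wj$ is known, a chain of messages must carry $w$ from $H_{j'}$ to $H_j$. Their indices lie in $(M(w),M(wj)]$. At least $\rho/2$ of them are received in the set $U_j$ of agents at distance less than $\rho/2$ from $H_j$. The sets $U_j$ are disjoint. Hence at most $K/4$ letters $j\ne j'$ satisfy $M(wj)\le M(w)+K\rho/8<\infty$. Call the other letters $j\ne j'$ \emph{slow} after $w$. There are at least $K-1-K/4\ge K/4$ of them.

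In a uniformly random word of length $T$, each of the last $T-1$ letters is slow with probability at least $1/4$. So, with probability at least $(\frac14-\frac18)/(1-\frac18)=\frac17$, more than $(T-1)/8$ of them are slow. Each slow letter requires more than $K\rho/8$ further messages. As a change of letter, it also requires at least $\rho$ further rounds of the original pattern. Such a word is therefore never known.
\end{proof}

\subsection{Main Result}
\begin{theorem}\label{thm:lower}
Let Assumption \ref{a1} hold, let $\kappa\ge8$ and $0<\varepsilon\le1/36$, and fix any $R$. For all sufficiently large $d$, every $\varepsilon$-accurate first-order algorithm with at most $R$ steps sends at least
\begin{equation}\label{eq:lower}
\frac c{\ln^2N}(N+\Gamma\sqrt\kappa)\ln\frac1\varepsilon-\frac N{64}
\end{equation}
messages in expectation on some instance of Assumptions \ref{a2}--\ref{a4} with $n_i=d$ and $\phi_i(v)=v$.

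Moreover, given a $(K,k,\rho)$-packing, put $W=\rho(k/N)^{1/4}\sqrt\kappa\ln(1/\varepsilon)$. The worst-case expected numbers of messages and of rounds are at least $cKW-N/64$ and $cW-\rho$, respectively.
\end{theorem}
\begin{proof}
Fix a packing and let $T=\lfloor\ln(1/(6\varepsilon))/(2\theta)\rfloor$. We claim that the expected numbers of messages and rounds on the random instance are at least $K\rho(T-1)/256$ and $\rho(T-1)/32$. This is trivial for $T\le1$. Otherwise choose $n$ by Lemma \ref{lem:tail}, then $\eta$ small, then $d$ by Lemma \ref{lem:info}.

Suppose that one of the claimed bounds fails. By Markov's inequality, the conclusions of Lemmas \ref{lem:info} and \ref{lem:words} hold together with probability at least $1/2$. On this event, let $\Pi$ project onto the span of those $\mathbf b_w$ with $|w|\ge T$ that no agent knows. Extensions of unknown words are unknown, so Lemma \ref{lem:tail} gives
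\[
\|\Pi\bar x\|\ge e^{-2T\theta}\|\bar x\|/\sqrt{14}.
\]
If $\|\hat x\|\le2\|x^*\|$, then $\|\Pi\hat x\|=O(\eta)$ by Lemma \ref{lem:info}. Together with Lemma \ref{lem:valid}, for small $\eta$ this gives
\[
\|\hat x-x^*\|\ge\tfrac14e^{-2T\theta}\|x^*\|\ge\tfrac32\varepsilon\|x^*\| .
\]
The same inequality is immediate if $\|\hat x\|>2\|x^*\|$. The mean square relative error is thus at least $9\varepsilon^2/8$, which contradicts accuracy. The claim follows, and each of its bounds holds for some fixed orthonormal family.

Each set $U_j$ has at least $\rho/2$ agents, so $K\rho\le2N$. Also
\[
T-1\ge\frac{\ln(1/\varepsilon)}{4\theta}-2,\qquad\theta\le\sqrt{2\mu/\omega}=\frac{4(N/k)^{1/4}}{\sqrt\kappa}.
\]
This proves the statements about packings, and Lemma \ref{lem:pack} gives the term $\Gamma\sqrt\kappa$ in \eqref{eq:lower}. For the term $N$, use the $(N,1,1)$-packing and $\theta\le\ln(2+2\mu/\omega)\le\ln(3N)$. The larger of the two bounds is at least their average, which yields \eqref{eq:lower}.
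\end{proof}

\section{Discussion}
Theorems \ref{thm:upper} and \ref{thm:lower} show that, for $\kappa\ge8$ and in the high-dimensional worst case, the number of messages per digit of accuracy is $N+\Gamma\sqrt\kappa$, up to a factor $N^{o(1)}$, as $\varepsilon\to0$. We now evaluate this on the topologies compared in \cite{liu} and on grids.

On complete graphs and stars, $\bar r(k)\le2$. On a ring, $\bar r(k)=\lceil k/2\rceil$. On an $h\times(N/h)$ grid with $h\le\sqrt N$, $\bar r(k)$ is of order $\sqrt k+k/h$. Each of these graphs has a $(2,k,\rho)$-packing with $k\ge cN$ and $\rho\ge c\Delta$, so the round bounds of the two theorems also match. The table omits the factors $N^{o(1)}$ and $\ln(1/\varepsilon)$. Its last column is the number of edges times the optimal number of rounds. This is a lower bound for methods that use every edge in every round, such as DAGT, DAGT-HB and DAGT-NES.

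\begin{center}
\begin{tabular}{l|c|c|c}
Graph&Optimal rounds&Optimal messages&All edges used\\\hline
Complete&$\sqrt\kappa$&$N+N^{3/4}\sqrt\kappa$&$N^2\sqrt\kappa$\\
Star&$\sqrt\kappa$&$N+N^{3/4}\sqrt\kappa$&$N\sqrt\kappa$\\
Square grid&$\sqrt{N\kappa}$&$N+N^{3/4}\sqrt\kappa$&$N^{3/2}\sqrt\kappa$\\
$h\times(N/h)$ grid&$(N/h)\sqrt\kappa$&$N+(N^{3/4}+N/h)\sqrt\kappa$&$(N^2/h)\sqrt\kappa$\\
Ring&$N\sqrt\kappa$&$N\sqrt\kappa$&$N^2\sqrt\kappa$
\end{tabular}
\end{center}

DAST attains the two optimal columns simultaneously. The overhead of dense networks noted in \cite{liu} is thus a consequence of using every edge. On a ring, Nesterov's method over a spanning tree is already optimal in messages. On a star, a complete graph or a square grid with $\kappa\ge\sqrt N$, DAST improves on its bound by a factor $N^{1/4-o(1)}$.

\begin{remark}
The results have the following limits. The constants in DAST are large, and we make no claim about its practical speed. We count the total number of real-vector messages, and not bits or the load on the root. The dimension in Theorem \ref{thm:lower} is very large. Some relation between dimension and running time is unavoidable when message length is unrestricted, since agents could otherwise tabulate their costs and send the tables.
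\end{remark}

\section{Conclusion}
We determined the message complexity of smooth, strongly convex, high-dimensional aggregative optimization on every connected undirected graph, at high accuracy and up to a factor $N^{o(1)}$. The topology enters through the single quantity \eqref{eq:gamma}. It remains open whether the subpolynomial factor can be removed, and what the complexity is when the graph is unknown to the agents.

\section{Appendix}
\subsection{Proof of Lemma \ref{lem:tree}}\label{app:tree}
Let $\delta_t$ be the expected distance from a uniform agent to the nearest of $t$ independent uniform agents. Two balls that each contain more than $N/2$ agents intersect. Hence $\delta_1\le2\bar r(\lfloor N/2\rfloor)\le2\Gamma$.

Rank the agents $0,\dots,N-1$ by distance from the first agent. The least rank $Z$ among the $t$ samples is independent of that agent, and $\E Z\le N/(t+1)$. By \eqref{eq:gamma} and Jensen's inequality, the event $Z\le N/2$ contributes at most $\Gamma\,\E(Z/N)^{3/4}\le\Gamma t^{-3/4}$ to $\delta_t$. On the complementary event all $t$ ranks exceed $N/2$. Bounding the distance by that of the first sample shows that this event contributes at most $2^{1-t}\delta_1$. Therefore $\delta_t\le3\Gamma t^{-3/4}$.

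Join the first sample to the root by a shortest path. Join each sample with index in $(2^l,2^{l+1}]$ to the nearest of the first $2^l$ samples. The expected number of edges is at most
\[
\delta_1+\sum_{l\ge0:\,2^l<m}2^l\delta_{2^l}\le21\Gamma m^{1/4}.
\]
A breadth-first tree of the union of these paths has depth at most $\Delta(1+\lceil\log_2m\rceil)$.\qed

\subsection{Proof of Lemma \ref{lem:pack}}\label{app:pack}
Let $k_0$ attain the maximum in \eqref{eq:gamma}. Sort the numbers $r_i(k_0)$ decreasingly, and compare their sum with the harmonic series. This gives $r\ge1$ and a set $P$ of agents with $r_i(k_0)\ge r$ on $P$ and
\[
V:=r|P|k_0^{-3/4}N^{-1/4}\ge\Gamma/(1+\ln N).
\]
For $i\in P$, at most $k_0$ agents, including $i$, are at distance less than $r$ from $i$.

We use ball growing \cite{awerbuch}. Put $l=\lceil\log_2N\rceil$ and $h=\lfloor r/(2l)\rfloor$. Pick a remaining agent of $P$, and let $P_t$ be the set of remaining agents of $P$ within distance $th$ of it. Some $t<l$ has $|P_{t+1}|\le2|P_t|$. Make $P_t$ a cluster, delete $P_{t+1}$, and repeat. The clusters cover at least half of $P$. They have radius at most $r/2$ and pairwise distance at least $h+1\ge r/(2l)$. Let $k\le k_0$ be the largest cluster size.

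If $k>|P|/8$, pair a largest cluster with $k$ of the at least $N-k_0\ge k$ agents at distance at least $r$ from its center. This packing has $K\rho(k/N)^{1/4}\ge r(k/N)^{1/4}\ge V/8$.

Otherwise merge clusters greedily into groups with sizes in $[k,2k)$, leaving fewer than $k$ agents unused, and trim each group to size $k$. The number of groups satisfies $K\ge(|P|/2-k)/(2k)\ge3|P|/(16k)>1$. Hence $K\ge2$ and $K\rho(k/N)^{1/4}\ge3V/(32l)$.\qed

\subsection{Proof of Lemma \ref{lem:nes}}\label{app:nes}
Consider one pass, and write $\|\cdot\|$ for the norm of the space. Put $\xi_t=g_t-\nabla M(v_t)$ and $V_t=2S_t(M(x_t)-M(p))+\|w_t-p\|^2$. Since $x_{t+1}-v_t=\gamma_t(w_{t+1}-w_t)/S_{t+1}$, smoothness and convexity give
\begin{align*}
S_{t+1}M(x_{t+1})\le{}&S_tM(x_t)+\gamma_tM(p)\\
&+\gamma_t\langle\nabla M(v_t),w_{t+1}-p\rangle+\tfrac12\|w_{t+1}-w_t\|^2 .
\end{align*}
Substituting $\gamma_tg_t=w_t-w_{t+1}$ yields $V_{t+1}\le V_t-2\gamma_t\langle\xi_t,w_{t+1}-p\rangle$. Hence $\sqrt{V_{t+1}}\le\sqrt{V_t}+2\gamma_t\|\xi_t\|$.

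Let the pass end at time $T$, so that $16\le\alpha S_T\le48$. Put $W=[x_0-p]_2+2\sum_{t<T}\gamma_t[\xi_t]_2$, which is finite by induction. Each $v_t$ is a convex combination of $w_0,\dots,w_t$ with fixed coefficients, so $[v_t-p]_2\le W$. The hypothesis gives
\[
W\le[x_0-p]_2+\tfrac{96}{200}W+96\eta/\alpha .
\]
Since $\alpha S_T\|x_T-p\|^2\le V_T$, we obtain $[x_T-p]_2\le W/4\le\frac12[x_0-p]_2+48\eta/\alpha$. Iterating over the $h$ passes proves the lemma.\qed

\begin{thebibliography}{99}
\bibitem{li} X. Li, L. Xie and Y. Hong. Distributed aggregative optimization over multi-agent networks. \emph{IEEE Trans. Automatic Control}, 67(6), 2022.
\bibitem{liu} J. Liu, S. Chen, S. Cai, C. Xu and J. Chu. Accelerated distributed aggregative optimization. arXiv:2503.23325, 2025.
\bibitem{scaman} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massouli\'e. Optimal algorithms for smooth and strongly convex distributed optimization in networks. \emph{ICML}, 2017.
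\bibitem{yarmoshik} D. Yarmoshik, A. Rogozin, N. Kiselev, D. Dorin, A. Gasnikov and D. Kovalev. Decentralized optimization with coupled constraints. arXiv:2407.02020, 2024.
\bibitem{nesterov} Y. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{katyusha} Z. Allen-Zhu. Katyusha X: Practical momentum method for stochastic sum-of-nonconvex optimization. \emph{ICML}, 2018.
\bibitem{zhougu} D. Zhou and Q. Gu. Lower bounds for smooth nonconvex finite-sum optimization. \emph{ICML}, 2019.
\bibitem{khaled} A. Khaled and C. Jin. Faster federated optimization under second-order similarity. \emph{ICLR}, 2023.
\bibitem{lin} D. Lin, Y. Han, H. Ye and Z. Zhang. Stochastic distributed optimization under average second-order similarity: Algorithms and analysis. \emph{NeurIPS}, 2023.
\bibitem{zhangxiao} J. Zhang and L. Xiao. A stochastic composite gradient method with incremental variance reduction. \emph{NeurIPS}, 2019.
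\bibitem{hendrikx} H. Hendrikx. A principled framework for the design and analysis of token algorithms. \emph{AISTATS}, 2023.
\bibitem{schmidt} M. Schmidt, N. Le Roux and F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. \emph{NIPS}, 2011.
\bibitem{snvrg} D. Zhou, P. Xu and Q. Gu. Stochastic nested variance reduction for nonconvex optimization. \emph{NeurIPS}, 2018.
\bibitem{allenzhu} Z. Allen-Zhu. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. \emph{NeurIPS}, 2018.
\bibitem{foster} D. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan and B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. \emph{COLT}, 2019.
\bibitem{ms} R. D. C. Monteiro and B. F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. \emph{SIAM J. Optimization}, 23(2), 2013.
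\bibitem{woodworth} B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NIPS}, 2016.
\bibitem{awerbuch} B. Awerbuch. Complexity of network synchronization. \emph{J. ACM}, 32(4), 1985.
\end{thebibliography}
\end{document}
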